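# SHOULD THE STATE RELEVANCE WEIGHT OF THE APPROXIMATE LINEAR PROGRAM BE NONNEGATIVE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state relevance weight of the approximate linear program is customarily a probability distribution. We allow it negative entries, whose mass is at most θ times that of the positive entries, and we find the best performance guarantee that a choice of weight can provide. With discount factor α and $m\ge2$ features spanning the constants, the worst-case ratio of policy loss to approximation error, for the best weight, is exactly

$$\frac{2\alpha}{(1-\alpha)^2}\max\{(m-1)(1-\alpha\theta),\ m(1-\alpha^2)\}.$$

Thus the loss is quadratic in the horizon for the best nonnegative weight, and linear for the best signed weight. Negative entries improve the guarantee if and only if $m\alpha^2>1$. We also obtain the exact constant when one may select among the optimal solutions, and we give two simple ways to produce signed weights.

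## 1. Introduction

The approximate linear program (ALP) of [2, 3] fits a linear combination of features to the optimal cost-to-go of a Markov decision process. The resulting policy depends on the cost vector $c$ of the program, called the state relevance weight. Le Tallec and Weber [1] asked how to choose $c$ so that the policy loss is controlled by the approximation error ε of the architecture. They proposed to match $c$ with the discounted occupancy of the policy that it generates. This fixed point approach was developed in [4] and, through the dual program, in [5], while [6] adapts the weight implicitly. All these works look for a nonnegative weight.

Yet two constructions in [1] leave the nonnegative orthant. One adds Gaussian noise to $c$. The other reinforces the ALP with extra constraints, and dualizing them gives an ordinary ALP whose weight may have negative entries. This raises the question studied here: what is the best guarantee that a choice of $c$ can give, and how much is lost by requiring $c\ge0$?

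The fixed point equation aims at a loss of order $\varepsilon/(1-\alpha)^2$, an order that [7] obtains by solving one linear program at each visited state. The order $\varepsilon/(1-\alpha)$ is obtained in [8, 9] by replacing the ALP with a nonconvex program. The closest idea to ours is in [8]: once a policy is fixed, its weighted Bellman residual is a linear objective with coefficients of both signs. To our knowledge, earlier work gives neither a lower bound that holds for every weight nor the trade-off between negative mass and loss. We determine both, with exact constants.

Section 2 defines signed weights, and Section 3 states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 gives a closed-form weight and a randomized search. The appendix treats Lyapunov functions.

### 1.1. Model and notation.

The state space $\mathcal S$ and the control sets $U(x)$ are finite, and $\alpha\in(0,1)$. Control $u$ in state $x$ costs $g_u(x)$ and leads to $y$ with probability $P_u(x,y)$. The dynamic programming operator is

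$$TJ(x)=\min_{u\in U(x)}\{g_u(x)+\alpha P_uJ(x)\}.$$

A policy is greedy for $J$ if it uses only controls that attain this minimum. We write $J_u$ for the cost-to-go of a policy $u$, $J^*$ for the optimal cost-to-go, and $P_*$ for the transition matrix of a fixed optimal policy. The unit vector at $x$ is $\delta_x$.

The feature matrix Φ has $m$ linearly independent columns, which span $V\subset\mathbb R^{\mathcal S}$. The approximation error is

$$\varepsilon=\min_{J\in V}\|J^*-J\|_\infty .$$

Except in the appendix, we make the following standard assumption.

**Assumption 1.1.** *The constant vector $\mathbf 1$ belongs to $V$.*

## 2. The approximate linear program with a signed weight

For any $c\in\mathbb R^{\mathcal S}$, consider

$$(ALP):\qquad \max_{J\in\Pi}\ c^TJ,\qquad\text{where }\Pi=\{J\in V\mid J\le TJ\}.$$

Every $J\in\Pi$ satisfies $J\le TJ\le J^*$. Hence the polyhedron Π contains no line, and (ALP) has an optimal vertex whenever it has an optimal solution. Large negative constants are strictly feasible, so Π has dimension $m$.

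It is convenient to work with the error $e=J^*-J$ and the gaps

$$\Delta_u(x)=g_u(x)+\alpha P_uJ^*(x)-J^*(x)\ge0 .$$

The slack of the constraint associated with $(x,u)$ is

$$g_u(x)+\alpha P_uJ(x)-J(x)=\Delta_u(x)+e(x)-\alpha P_ue(x). \tag{2.1}$$

Greedy controls are those with the smallest slack, and that slack is $(TJ-J)(x)$. Optimal controls have gap zero, so

$$TJ-J\le e-\alpha P_*e. \tag{2.2}$$

Finally, $J_u-J^*$ is the expected discounted sum of the gaps incurred by the policy $u$.

**Definition 2.1.** Let $c^+$ and $c^-$ be the positive and negative parts of $c$. For $\theta\in[0,1]$, set

$$C_\theta=\{c\mid \mathbf 1^Tc>0,\ \ \mathbf 1^Tc^-\le\theta\,\mathbf 1^Tc^+\}.$$

The usual weights form $C_0$. The second condition can be written $(1-\theta)\mathbf 1^Tc^-\le\theta\,\mathbf 1^Tc$, so $C_\theta$ is closed under sums and positive multiples. For $\theta<1$, it contains $\pi-\theta\pi'$ for all probability distributions $\pi,\pi'$.

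## 3. Two preliminary bounds and the main results

### 3.1. A bound on the greedy policy.

The first bound is classical; see for instance Theorem 7 in [8].

**Lemma 3.1.** *If $J\in\Pi$ and $u$ is greedy for $J$, then*

$$0\le J_u-J^*\le\sum_{t\ge1}\alpha^tP_u^t(TJ-J). \tag{3.1}$$

*In particular, $\|J_u-J^*\|_\infty\le\frac{\alpha}{1-\alpha}\|TJ-J\|_\infty$.*

*Proof.* We have $J_u-J=\sum_{t\ge0}\alpha^tP_u^t(TJ-J)$. Subtract the term $t=0$ and use $TJ\le J^*$. □

### 3.2. A feasible point close to $J^*$.

The second bound is the shifting argument of [3]. Throughout, let $M=2\varepsilon/(1-\alpha)$.

**Lemma 3.2.** *There is $\bar J\in\Pi$ whose error $\bar e=J^*-\bar J$ satisfies $\alpha M\le\bar e\le M$. Moreover, $T\bar J-\bar J\le(1-\alpha^2)M$.*

*Proof.* Subtract the constant $\frac{1+\alpha}{1-\alpha}\varepsilon$ from a best approximation of $J^*$. This gives the bounds on $\bar e$. They imply $0\le\bar e-\alpha P_u\bar e\le(1-\alpha^2)M$ for every $u$, and we conclude by (2.1) and (2.2). □

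### 3.3. The best guarantee that a weight can give.

Let $L(c)$ be the largest value of $\|J_u-J^*\|_\infty$ over the policies $u$ that are greedy for some optimal solution of (ALP). Set $L(c)=+\infty$ if there is no optimal solution. This is the guarantee provided by $c$ alone, whichever solution the solver returns and however ties are broken.

Define $R(m,\alpha,\theta)$ as the smallest constant $R$ with the following property: for every MDP with discount factor α, and every architecture with at most $m$ features satisfying Assumption 1.1, some $c\in C_\theta$ has $L(c)\le R\varepsilon$. The weight may depend on the whole problem. A lower bound on $R$ therefore applies to every method of choosing it.

**Theorem 3.3.** *For all $m\ge2$, $\alpha\in(0,1)$ and $\theta\in[0,1]$,*

$$R(m,\alpha,\theta)=\frac{2\alpha}{(1-\alpha)^2}\max\{(m-1)(1-\alpha\theta),\ m(1-\alpha^2)\}. \tag{3.2}$$

*The guarantee is always achieved by a weight for which (ALP) has a unique optimal solution. For $\theta=0$, this weight can be taken strictly positive.*

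Comparing the two terms of the maximum answers the question in the title.

**Corollary 3.4.** *If $m\alpha^2\le1$, then $R$ does not depend on θ. If $m\alpha^2>1$, then $R$ decreases linearly from*

$$\frac{2\alpha(m-1)}{(1-\alpha)^2}\ \text{ at }\theta=0\qquad\text{to}\qquad\frac{2\alpha(1+\alpha)m}{1-\alpha}\ \text{ at }\theta^*=\frac{m\alpha^2-1}{(m-1)\alpha},$$

*and it is constant for $\theta\ge\theta^*$.*

For example, take $m=10$ and $\alpha=0.99$. The best guarantee is $178200\,\varepsilon$ with nonnegative weights and $3940.2\,\varepsilon$ with signed weights.

One may also be allowed to choose which optimal solution of (ALP) is used. Let $R_{\rm sel}(m,\alpha,\theta)$ be defined like $R$, with the best optimal solution in place of the worst one.

**Theorem 3.5.** *For all $m\ge2$ and $\alpha\in(0,1)$,*

$$R_{\rm sel}(m,\alpha,\theta)=\begin{cases}\dfrac{2\alpha(1-\alpha\theta)}{(1-\alpha)^2}&\text{if }0\le\theta<\alpha,\\[2ex] \dfrac{2\alpha}{1-\alpha}&\text{if }\alpha\le\theta\le1.\end{cases}$$

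The dependence on $m$ in (3.2) is thus the price of letting the weight alone determine the solution. The extra factor of the horizon at $\theta=0$ comes from the sign constraint, and no selection removes it. The value $2\alpha/(1-\alpha)$ is the classical constant for a policy that is greedy for a best approximation [10].

## 4. Finding a weight with the optimal guarantee

For $\theta\ge\alpha$, the right-hand side of (3.2) is constant and $C_\alpha\subset C_\theta$. We may therefore assume $\theta\le\alpha$, except at the very end of this section.

### 4.1. Efficient solutions.

Let $O_\theta$ be the set of weights of the form

$$c_0+\sum_{x,y}\lambda_{xy}(\delta_x-\theta\delta_y),\qquad c_0>0,\quad\lambda\ge0 .$$

It is an open subset of $\mathbb R^{\mathcal S}$ contained in $C_\theta$, and $O_0$ is the set of strictly positive weights. We call $J\in\Pi$ *efficient* if it is optimal for some $c\in O_\theta$. The efficient points form a finite union of faces of Π, hence a closed set.

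We look for them in the polyhedron

$$Q=\{J\in\Pi\mid(\delta_x-\theta\delta_y)^T(J-\bar J)\ge0\ \text{ for all }x,y\in\mathcal S\}.$$

**Lemma 4.1.** *$Q$ contains an efficient point $\hat J$. Every $J\in Q$ satisfies $TJ-J\le(1-\alpha\theta)M$.*

*Proof.* The set $Q$ contains $\bar J$, and $\mathbf 1^TJ\le\mathbf 1^TJ^*$ on $Q$. So $\mathbf 1^TJ$ has a maximizer $\hat J$ in $Q$. By linear programming duality, there are multipliers $\lambda_{xy}\ge0$ such that $\hat J$ maximizes

$$\Big(\mathbf 1+\sum_{x,y}\lambda_{xy}(\delta_x-\theta\delta_y)\Big)^TJ$$

over Π. Hence $\hat J$ is efficient.

Now let $J\in Q$ have error $e$. Since $e\ge0$ and $\theta\le\alpha$, for all $x,y$ we have

$$e(x)-\alpha e(y)\le e(x)-\theta e(y)\le\bar e(x)-\theta\bar e(y)\le(1-\alpha\theta)M .$$

The middle inequality is the definition of $Q$. The claim follows from (2.2). □

### 4.2. Rounding to a vertex.

**Lemma 4.2.** *Let $J$ be efficient, and let $d$ be the dimension of the smallest face $F$ of Π that contains $J$. Then there is $c'\in O_\theta$ for which (ALP) has a unique optimal solution $J'$, and*

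$$TJ'-J'\le(d+1)(TJ-J).$$

*Proof.* The face $F$ contains no line. By the resolution theorem for polyhedra and Carathéodory's theorem [13],

$$J=\sum_{i=0}^d\lambda_iJ^i+h,$$

where the $J^i$ are vertices of $F$, λ is a probability vector, and $h$ is a recession direction of $F$. Let $J'$ be a vertex whose coefficient is at least $1/(d+1)$.

Each slack (2.1) is an affine function $s$ that is nonnegative on $F$, so it cannot decrease along $h$. Therefore

$$s(J)\ge\sum_i\lambda_is(J^i)\ge\frac{s(J')}{d+1}.$$

Taking the minimum over the controls of each state gives the stated inequality.

Let $J$ be optimal for $c\in O_\theta$. Then all of $F$ is optimal for $c$, including $J'$. As a vertex, $J'$ is the unique optimum for some $c''\in\mathbb R^{\mathcal S}$. It is then the unique optimum for $c'=c+\eta c''$ for every $\eta>0$, and $c'\in O_\theta$ when η is small. □

### 4.3. Proof of the upper bounds.

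Rounding $\hat J$ directly would give $m(1-\alpha\theta)$ in place of the maximum in (3.2). To get the exact constant, we move along the boundary of Π and stop at the first efficient point.

*Proof of the upper bound in Theorem 3.3.* The bound increases with $m$, so let $m\ge1$ be the dimension of $V$. For $J\in\Pi$, define

$$\Lambda(J)=J+\frac{\min_x(TJ-J)(x)}{1-\alpha}\,\mathbf 1 .$$

This is the largest shift of $J$ by a constant that remains feasible. The map Λ is continuous and takes its values in the boundary of Π in $V$. It maps $Q$ into $Q$, and it does not increase $TJ-J$. It fixes $\hat J$, because $\hat J$ is optimal for a weight with $\mathbf 1^Tc>0$.

Consider the path

$$J_t=\Lambda\big((1-t)\bar J+t\hat J\big)\in Q,\qquad 0\le t\le1 .$$

The point $J_1$ is efficient and the efficient set is closed, so there is a smallest $t_0$ such that $J_{t_0}$ is efficient. Let $F$ be the smallest face containing $J_{t_0}$. It is a proper face, and all its points are efficient. Let $c'$ and $J'$ be given by Lemma 4.2 applied to $J_{t_0}$.

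If $t_0=0$, then $\dim F\le m-1$ and Lemma 3.2 give

$$TJ'-J'\le m(1-\alpha^2)M .$$

If $t_0>0$, then $F$ is not a facet. Indeed, $J_{t_0}$ lies in the relative interior of $F$, and near such a point of a facet the boundary of Π coincides with the facet. The point $J_t$ would then be efficient for some $t<t_0$. Hence $\dim F\le m-2$, and Lemma 4.1 gives

$$TJ'-J'\le(m-1)(1-\alpha\theta)M .$$

In both cases, Lemma 3.1 shows that $L(c')$ is at most ε times the right-hand side of (3.2). □

*Proof of the upper bound in Theorem 3.5.* For $\theta<\alpha$, select $\hat J$ and apply Lemmas 4.1 and 3.1.

For $\theta\ge\alpha$, select $J_0=\Lambda(\bar J)$. Some constraint $(x,u)$ is active at $J_0$, so $J_0$ is optimal for $c=\delta_x-\alpha P_u(x,\cdot)\in C_\alpha$. Its error $e$ satisfies $\max e-\min e\le2\varepsilon$. By (2.1) and (2.2), a greedy control $u'$ in a state $y$ has gap at most $\alpha(P_{u'}e-P_*e)(y)\le2\alpha\varepsilon$. The loss is therefore at most $2\alpha\varepsilon/(1-\alpha)$. □

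## 5. Two examples where no weight does better

All our examples are deterministic. We specify the transitions, a vector $J^*$, and gaps $\Delta\ge0$ with at least one zero gap in each state. A move from $x$ to $x'$ with gap Δ is given the cost

$$J^*(x)-\alpha J^*(x')+\Delta .$$

Then $J^*=TJ^*$, so $J^*$ is indeed the optimal cost-to-go. By (2.1), the slack of this move is $\Delta+e(x)-\alpha e(x')$.

### 5.1. The cost of limiting the negative mass.

**Proposition 5.1.** *Let $m\ge2$, $0<\tau\le\alpha$ and $0<D<(m-1)(1-\alpha\tau)$. There is an MDP with control-independent costs and a distinguished state $o$, and an architecture with $m$ features and $\varepsilon=(1-\alpha)/2$, with the following property. Let $c\in C_\theta$, where either $\theta<\tau$ or $\tau=\alpha$. Then every policy $u$ that is greedy for an optimal vertex of (ALP) satisfies*

$$J_u(o)-J^*(o)=\frac{\alpha D}{1-\alpha}=\frac{2\alpha D}{(1-\alpha)^2}\,\varepsilon . \tag{5.1}$$

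*If $m=2$ and $\theta<\tau$, this holds for every optimal solution.*

*Proof.* **The MDP.** Let $k=m-1$. The states are $o,b_1,\dots,b_k,z,p,q$. The states $z$ and $q$ are absorbing, and $p$ leads to $q$. From $b_j$ one can stay or move to $z$. From $o$ one can move to $z$ or to any $b_j$. Every move that ends in a state $b_j$ has gap $\alpha D$, and all other gaps are zero.

Let $\rho=\frac{\alpha-\tau}{\alpha(1-\tau)}\in[0,1)$. The space $V$ consists of the vectors $f$ such that

$$f(o)=f(p)=\frac1k\sum_jf(b_j),\qquad f(q)=\rho f(o)+(1-\rho)f(z).$$

It has dimension $m$ and contains $\mathbf 1$. Let $\varphi\in V$ equal 1 at every $b_j$ and 0 at $z$. Let $d$ equal α at $z$ and $p$, and 1 elsewhere. Set

$$J^*=d+(D-1+\alpha)\varphi .$$

Since $J^*(b_j)-J^*(z)=D$, all the controls of a state have the same cost. The vector $d$ is within $(1-\alpha)/2$ of a constant. No element of $V$ is closer, since $d(o)-d(p)=1-\alpha$. Thus $\varepsilon=(1-\alpha)/2$.

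**The feasible set.** The error $e$ ranges over $d+V$. We use the coordinates

$$y_0=e(z),\qquad y_j=e(b_j)-\alpha e(z)\quad(1\le j\le k),$$

and write $\bar y=\frac1k\sum_{j\ge1}y_j$. Then

$$e(o)=\bar y+\alpha y_0,\qquad e(p)=e(o)-1+\alpha,\qquad e(q)=\rho e(o)+(1-\rho)(y_0+1-\alpha).$$

Using $1-\alpha\rho=\frac{1-\alpha}{1-\tau}$ and $\alpha(1-\rho)=\tau\frac{1-\alpha}{1-\tau}$, we find that the slack at $p$ is

$$e(p)-\alpha e(q)=\frac{1-\alpha}{1-\tau}\big(\bar y+(\alpha-\tau)y_0-(1-\alpha\tau)\big).$$

The moves $z\to z$, $b_j\to z$ and $p\to q$ therefore give the constraints

$$y_0,\dots,y_k\ge0,\qquad\bar y+(\alpha-\tau)y_0\ge1-\alpha\tau. \tag{5.2}$$

These imply the constraints of the moves $q\to q$, $b_j\to b_j$ and $o\to z$. The moves $o\to b_j$ add

$$\alpha\big(e(b_j)-e(z)-D\big)\le\bar y\qquad(1\le j\le k). \tag{5.3}$$

**The greedy policies.** Call a feasible point *bad* if $\max_je(b_j)-e(z)>D$. At $o$ and at $b_j$, the slack of the move to $b_j$ minus that of the move to $z$ is $\alpha(D-e(b_j)+e(z))$. So, at a bad point, a greedy policy moves from $o$ to some $b_j$ with maximal error and stays there forever. This gives (5.1).

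Let $J$ be an optimal vertex. We show that it is bad.

Suppose first that (5.3) is active for some $j$. If $\bar y=0$, then $y_j=0$, so $D=e(b_j)-e(z)=-(1-\alpha)y_0\le0$, which is false. Hence $\bar y>0$, and $J$ is bad.

Otherwise $J$ is a vertex of (5.2), so exactly one of its coordinates is nonzero. If this is $y_j$ with $j\ge1$, then $e(b_j)-e(z)=k(1-\alpha\tau)>D$, and $J$ is bad.

The only other vertex of (5.2) exists when $\tau<\alpha$, and it has $y_0=(1-\alpha\tau)/(\alpha-\tau)$. We show that it is not optimal. Let $h\in V$ be defined by $h(z)=1$ and $h(b_j)=\tau$ for all $j$. Then $\tau\le h\le1$, so

$$c^Th\ge\tau\,\mathbf 1^Tc^+-\mathbf 1^Tc^-\ge(\tau-\theta)\mathbf 1^Tc^+>0 .$$

Adding $y_0h$ to $J$ sets the coordinate $y_0$ to zero and adds $(\alpha-\tau)y_0$ to every other coordinate. We obtain the point $(0,1-\alpha\tau,\dots,1-\alpha\tau)$. It satisfies (5.2) and (5.3), and its objective value is strictly larger.

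**The case $m=2$, $\theta<\tau$.** Here (5.3) follows from (5.2). Adding $y_0h$ preserves (5.2), so it strictly improves any feasible point with $y_0>0$. Every optimal solution thus has $y_0=0$ and $y_1\ge1-\alpha\tau>D$, and is bad. □

**Remark 5.2.** The example also limits the criterion of [1], which requires $c\ge\mu_{\nu,u}$ for the ALP policy $u$, where $\mu_{\nu,u}^T=(1-\alpha)\nu^T(I-\alpha P_u)^{-1}$. For such a weight, (3.1) and the inequality $TJ-J\le e$ give

$$(1-\alpha)\,\nu^T(J_u-J^*)\le\mu_{\nu,u}^Te\le c^Te\le c^T\bar e\le M\,\mathbf 1^Tc .$$

Take $\nu=\delta_o$. If the optimal solution is unique, then (5.1) forces $\mathbf 1^Tc\ge\alpha D$, and $D$ can be arbitrarily close to $m-1$. So whenever $\alpha(m-1)>1$, there is an MDP in which no solution of $c=\mu_{\nu,u}$ yields a unique optimum. Such uniqueness is a hypothesis of Theorem 5.14 in [1].

### 5.2. The cost of using a vertex.

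**Proposition 5.3.** *Let $m\ge2$ and $0<D<m(1-\alpha^2)$. There is an MDP, and an architecture with $m$ features and $\varepsilon=(1-\alpha)/2$, in which every policy $u$ that is greedy for a vertex of Π satisfies*

$$\|J_u-J^*\|_\infty\ge\frac{2\alpha D}{(1-\alpha)^2}\,\varepsilon .$$

*Proof.* The states are $p$, $q$, and $b_j,z_j$ for $1\le j\le m$. The states $q$ and $z_j$ are absorbing, and $p$ leads to $q$. From $b_j$ one can move to $z_j$ or stay. Staying at $b_j$ has gap $\alpha D$, and all other gaps are zero. Let $J^*$ equal α at $p$ and at every $z_j$, and 1 elsewhere.

The space $V$ consists of the vectors

$$f(p)=f(q)=t,\qquad f(z_j)=t-\frac{\alpha\,\xi_j}{m-1},\qquad f(b_j)=t+\Big(1-\frac{m\alpha^2}{m-1}\Big)\xi_j,$$

where $t\in\mathbb R$ and $\sum_j\xi_j=0$. It has dimension $m$ and contains $\mathbf 1$. As before $\varepsilon=(1-\alpha)/2$, now because $f(p)=f(q)$.

Write $e=J^*+f$ with $f\in V$. The slack of the move $b_j\to z_j$ is

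$$y_j=e(b_j)-\alpha e(z_j)=(1-\alpha^2)(1+\xi_j)+(1-\alpha)t .$$

The numbers $y_1,\dots,y_m$ are affine coordinates on $V$. The slack at $p$ is $(1-\alpha)t=\frac1m\sum_jy_j-(1-\alpha^2)$. These moves give the constraints

$$y\ge0,\qquad\sum_jy_j\ge m(1-\alpha^2). \tag{5.4}$$

Moreover,

$$e(z_j)=\frac{\alpha}{(m-1)(1-\alpha^2)}\sum_{i\ne j}y_i+\frac{t}{1+\alpha}. \tag{5.5}$$

So (5.4) implies $e\ge0$. All the remaining moves are self-loops, whose constraints then hold. Hence Π is described by (5.4).

Its vertices are $y=m(1-\alpha^2)\delta_j$ for $1\le j\le m$. At such a vertex $t=0$, so $e(z_j)=0$ by (5.5), and $e(b_j)=m(1-\alpha^2)>D$. Staying is then the only greedy control at $b_j$, and the loss there is $\alpha D/(1-\alpha)$. □

### 5.3. Proof of the lower bounds.

*End of the proof of Theorem 3.3.* Any weight with $L(c)<\infty$ has an optimal vertex. Letting $D$ increase to $m(1-\alpha^2)$ in Proposition 5.3 gives the second term of (3.2), for every θ. For $\theta\ge\alpha$, this term is the maximum. For $\theta<\alpha$, let $D$ increase to $(m-1)(1-\alpha\tau)$ in Proposition 5.1, and then let τ decrease to θ. This gives the first term. □

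*End of the proof of Theorem 3.5.* For $\theta<\alpha$, take the same limits in Proposition 5.1 with two features.

For $\theta\ge\alpha$, take two states $b$ and $z$, with $J^*(b)=1$, $J^*(z)=0$ and $V=\mathbb R\mathbf 1$, so that $\varepsilon=1/2$. The state $z$ is absorbing. From $b$ one can move to $z$ with gap zero, or stay with gap $\alpha D$, where $0<D<1$. Every $J\in V$ has $e(b)-e(z)=1>D$, so its greedy policy stays and loses $\alpha D/(1-\alpha)$. Let $D$ increase to 1. □

**Remark 5.4.** In [1], costs do not depend on the control, and the loss is averaged over a given initial distribution ν. Our upper bounds apply to that setting. So does Proposition 5.1, with $\nu=\delta_o$, and adding a constant makes its costs nonnegative. Formula (3.2) is therefore exact in that setting for $0\le\theta\le\theta^*$. For the other values of θ it is exact up to the factor $m/(m-1)$, as one sees by taking $\tau=\alpha$.

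## 6. Two simple ways to obtain a signed weight

### 6.1. A closed form.

We use the Kiefer–Wolfowitz theorem [11]. It states that for every $m$-dimensional subspace $W\subset\mathbb R^{\mathcal S}$, there is a probability distribution $w$ such that $f(x)^2\le m\sum_yw(y)f(y)^2$ for all $f\in W$ and all $x$. Bounding $f(y)^2$ by $\|f\|_\infty f(y)$ gives

$$\|f\|_\infty\le m\,w^Tf\qquad\text{for all } f\in W\text{ with }f\ge0. \tag{6.1}$$

Fix $\theta\le\alpha$, and let $w$ be this distribution for $W=(I-\theta P_*)V$. This space has dimension $m$ and contains $\mathbf 1$.

**Proposition 6.1.** *Let $w'$ be a probability distribution with $w'\ge\gamma w$, where $\gamma>0$. Then the weight*

$$c^T=w'^T(I-\theta P_*) \tag{6.2}$$

*belongs to $C_\theta$ and satisfies*

$$L(c)\le\frac{2\alpha m(1-\alpha\theta)}{\gamma(1-\alpha)^2}\,\varepsilon .$$

*Proof.* The weight has the form $\pi-\theta\pi'$, so it lies in $C_\theta$. For $J\in\Pi$, let $\sigma_J=(I-\theta P_*)(J^*-J)$. By (2.2) and $\theta\le\alpha$, we have $\sigma_J\ge TJ-J\ge0$. Since $c^TJ=c^TJ^*-w'^T\sigma_J$, the program is bounded. Any optimal $J$ satisfies $w'^T\sigma_J\le w'^T\sigma_{\bar J}$.

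Let $B=(1-\alpha\theta)M$, so that $\sigma_{\bar J}\le B$ by Lemma 3.2. The vector $f=\sigma_J-\sigma_{\bar J}+B\mathbf 1$ belongs to $W$. It satisfies $f\ge\sigma_J\ge0$ and $w'^Tf\le B$. By (6.1),

$$\|TJ-J\|_\infty\le\|f\|_\infty\le mB/\gamma .$$

Lemma 3.1 concludes. □

With $w'=w$, this guarantee is within the factor $m/(m-1)$ of (3.2), and it equals (3.2) for $\theta=\alpha$. The fixed point equation of [1] builds the weight by applying $(I-\alpha P_u)^{-1}$ to a distribution. The weight (6.2) applies $I-\alpha P_*$ itself.

### 6.2. A randomized algorithm.

The weights above depend on $J^*$ or on $P_*$. However, (ALP) sees $c$ only through the vector $c^T\Phi\in\mathbb R^m$, so one can search for it in a space of small dimension.

Let $K$ be the convex hull of the rows of Φ. By Assumption 1.1, it is a polytope of dimension $m-1$. For $\theta\le\alpha$, the polytope $K_\theta=(K-\theta K)/(1-\theta)$ contains $K$ and lies in the same hyperplane. Each of its points equals $c^T\Phi$ for some $c\in C_\theta$.

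1. Draw ζ uniformly from $K_\theta$.
2. Maximize $\zeta r$ subject to $\Phi r\in\Pi$, and discard ζ if this program is unbounded.
3. Evaluate the greedy policy. Repeat, and keep the best policy found.

**Proposition 6.2.** *With probability at least $\big((1-\theta)/8\big)^{m-1}$, a draw gives a weight with*

$$L(c)\le\frac{4\alpha m(1-\alpha\theta)}{(1-\alpha)^2}\,\varepsilon .$$

*Proof.* Let $\zeta^*=w^T(I-\theta P_*)\Phi/(1-\theta)\in K_\theta$. For any distribution π, the vector $w_\pi^T=(1-\theta)\pi^T(I-\theta P_*)^{-1}$ is a distribution, and

$$\frac{\zeta^*+\pi^T\Phi}{2}=\frac1{1-\theta}\Big(\frac{w+w_\pi}{2}\Big)^T(I-\theta P_*)\Phi .$$

So Proposition 6.1 applies with $\gamma=1/2$ to every point of $(\zeta^*+K)/2$. This subset of $K_\theta$ has volume $2^{-(m-1)}\operatorname{vol}K$.

The set $K-\theta K$ lies in a translate of $K-K$. The Rogers–Shephard inequality [12] states that $\operatorname{vol}(K-K)\le\binom{2d}{d}\operatorname{vol}K$ for a convex body of dimension $d$. Hence $\operatorname{vol}K_\theta\le(4/(1-\theta))^{m-1}\operatorname{vol}K$, and the claim follows by dividing the two volumes. □

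The resulting bound on the number of draws does not depend on the number of states, but it is exponential in $m$.

## 7. Conclusion

We found the exact worst-case guarantee of the best state relevance weight, for every bound on its negative mass. No rule for choosing a probability distribution avoids a loss that is quadratic in the horizon. The same linear program, with the same features and constraints, has a loss that is linear in the horizon for a suitable signed weight. Our constructions of such a weight use either the optimal solution of the MDP or a number of trials exponential in $m$. We leave open which structured problems allow one to be found efficiently.

## 8. Appendix

### 8.1. Lyapunov functions.

The bounds of [1, 3] replace Assumption 1.1 by the existence of $\psi\in V$ with $\psi>0$ and $\alpha P_u\psi\le\beta\psi$ for all $u$, where $\beta<1$. Errors are then measured by $\|f\|_{\infty,1/\psi}=\max_x|f(x)|/\psi(x)$. Let $\varepsilon_\psi$ be the distance from $J^*$ to $V$ in this norm. The best constant can again be determined. In this larger class, negative entries do not improve the worst case.

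**Theorem 8.1.** *There is $c>0$ for which (ALP) has a unique optimal solution, and its greedy policies satisfy*

$$\|J_u-J^*\|_{\infty,1/\psi}\le\frac{2\beta m}{(1-\beta)^2}\,\varepsilon_\psi .$$

*No smaller function of $m$ and β has this property, even if arbitrary signed weights are allowed.*

*Proof.* Let $M_\psi=2\varepsilon_\psi/(1-\beta)$. Shifting a best approximation along ψ gives $\bar J\in V$ with

$$\beta M_\psi\psi\le J^*-\bar J\le M_\psi\psi .$$

This point is feasible by (2.1). Neither the duality argument of Lemma 4.1 nor Lemma 4.2 uses Assumption 1.1. With $\theta=0$, the former gives $\hat J\ge\bar J$ that is optimal for some $c>0$, and

$$T\hat J-\hat J\le J^*-\hat J\le M_\psi\psi .$$

Since $c^T\psi>0$, the optimal face has dimension at most $m-1$. Lemma 4.2 gives a positive weight whose unique solution satisfies $TJ'-J'\le mM_\psi\psi$. By (3.1), its loss is at most $mM_\psi\psi\sum_{t\ge1}\beta^t$. This is the stated bound.

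For the converse, let $\alpha=\beta$, $0<D<m$ and $0<\eta<1$. The states are $p,q,z,b_1,\dots,b_m$. The states $q$ and $z$ are absorbing, and $p$ leads to $q$. From $b_j$ one can move to $z$ with gap zero, or stay with gap $\alpha D$. The $m$-dimensional space $V$ consists of the vectors $f$ such that

$$f(p)=f(q)=t,\qquad f(z)=\eta t,\qquad\text{where }t=\frac1m\sum_jf(b_j).$$

Let $\psi\in V$ equal η at $z$ and 1 elsewhere, so that $\alpha P_u\psi\le\beta\psi$. Let $J^*=\psi-(1-\alpha)\delta_p$. Since $f(p)=f(q)$ on $V$, the vector $\frac{1+\alpha}{2}\psi$ is a best approximation, and $\varepsilon_\psi=(1-\alpha)/2$.

Write $e=J^*+f$ and $y_j=e(b_j)-\alpha e(z)$. Then $\frac1m\sum_jy_j=(1-\alpha\eta)(1+t)$, and the slack at $p$ is $(1-\alpha)t$. The conditions $y\ge0$ and $t\ge0$ imply $e\ge0$, hence the constraints of all self-loops. So Π is described by

$$y\ge0,\qquad\sum_jy_j\ge m(1-\alpha\eta).$$

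At each vertex, some $j$ has

$$e(b_j)-e(z)=m(1-\alpha\eta)-(1-\alpha)\eta,$$

which exceeds $D$ when η is small. The greedy policy then stays at $b_j$, where $\psi=1$, and loses $\alpha D/(1-\alpha)=2\beta D\varepsilon_\psi/(1-\beta)^2$. A unique optimal solution is always a vertex, and $D$ can be arbitrarily close to $m$. □
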